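# On the continuum limit of denoiser driven regularization: total variation without Jacobian symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The denoisers used in Regularization by Denoising (RED) and Plug-and-Play (PnP) methods act on pixel stencils, whereas regularization theory concerns functions. We determine what such a denoiser regularizes as the pixel size $\varepsilon$ tends to zero. The denoiser is translation equivariant, has a finite receptive field and fixes the zero image, and its noise level $\sigma$ is set by rescaling. If it is nonexpansive and has bounded method noise, then it has an order $m$, and for $\sigma/\varepsilon^m\to0$ the normalized RED functional $\Gamma$-converges to an anisotropic total variation of order $m$. For linear problems, weak limits of RED and PnP fixed points minimize the corresponding regularized functional. Neither Jacobian symmetry nor homogeneity is needed. If the denoiser also preserves constants, then for $\sigma\gtrsim\varepsilon$ the limits are monotone diffusion operators. Finally, for first order denoisers that satisfy an ellipticity condition, we give an early stopped iteration for images of bounded variation with values in $[0,1]$. It converges to the set of total variation minimizing solutions under the tangential cone condition, and it is order optimal on $BV$ balls of such images for every bounded linear forward operator.

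## 1. Introduction

Many imaging tasks amount to recovering an element $u^\dagger$ of a Hilbert space $U$ from data
$$v^\delta=\mathcal G(u^\dagger)+\eta,\qquad \|\eta\|\le\delta ,\tag{1.1}$$
where the forward operator $\mathcal G$ may be nonlinear and has no continuous inverse. Variational methods restore stability by minimizing $\frac12\|\mathcal G(u)-v^\delta\|^2+\alpha\Theta(u)$. The classical edge preserving penalty $\Theta$ is the total variation [1, 23].

PnP methods [24] and RED [22] replace the penalty by a denoiser $D$. RED starts from the functional
$$\Theta_{\rm red}(u)=\tfrac12\langle u,u-D(u)\rangle\tag{1.2}$$
and treats the *method noise* $u-D(u)$ as its gradient. Reehorst and Schniter [21] showed that this requires local homogeneity and a symmetric Jacobian. Without symmetry, the method noise is not the gradient of any functional.

Convergence in the sense of regularization has been proved for contractive denoisers [12, 18], for linear denoisers [15], and for weakly continuous coercive method noise [19]. Hurault [17] treats decreasing noise levels for conservative denoisers on a fixed grid. Bajpai, Giri, Jahn and Jha [5] proposed the denoiser driven iterative regularization (DDIR)
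$$u_{k+1}=u_k-\mu_k\mathcal G'(u_k)^*(\mathcal G(u_k)-v^\delta)-\lambda_k\big(u_k-D_{h_k}(u_k)\big),\tag{1.3}$$
with averaged denoisers $D_h=hD+(1-h)I$ and the discrepancy principle. Their theorem assumes that $D$ is a contraction which fixes the exact solution. A contraction has only one fixed point, so these hypotheses determine the solution before any data are measured.

There is a second gap. All these works regard the denoiser as an operator on a space given in advance. The denoisers in use, such as the $3\times3$ median and the $5\times5$ filters of [5], are rules on pixel stencils. To recover a function as $\delta\to0$ one must refine the grid, and the stencil then shrinks to a point. *Which prior is left in this limit?* The question is also suggested by the experiments of [5], in which three very different denoisers give almost the same errors.

We answer it for translation equivariant denoisers with a finite receptive field and $D(0)=0$. They are applied on a grid of pixel size $\varepsilon$, at noise level $\sigma$, through the scaling $D_\sigma(u)=\sigma D(u/\sigma)$ of [25].

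1. **Total variation (Theorem 4.1).** Let the method noise be bounded, and let $D$ be nonexpansive or satisfy the weaker condition (D3) below. Then there are an integer $m\ge0$ and a nonzero sublinear function $\phi\ge0$ such that
$$\frac{1}{\sigma\varepsilon^m}\langle u,u-D_\sigma(u)\rangle\ \longrightarrow\ \int\phi(\nabla^m u)\qquad\text{as }\varepsilon\to0,\ \sigma/\varepsilon^m\to0,$$
in the sense of $\Gamma$-convergence. The normalized method noise converges to the subdifferential of the limit. Thus the variational interpretation of RED, which fails on every fixed grid for an asymmetric denoiser, becomes exact in the limit. Every pair $(m,\phi)$ occurs (Example 5.1).

2. **Diffusion (Theorem 4.2).** Let $D$ be nonexpansive and preserve constants, and let it have bounded method noise or commute with point reflection. For $\sigma\gtrsim\varepsilon$ it acts only through one monotone map $p:\mathbb R^d\to\mathbb R^d$, its flux on linear ramps. If $\sigma/\varepsilon\to\infty$ and $D$ is $C^1$ near zero, the limit is quadratic regularization. At the scale $\sigma\asymp\varepsilon$ the limit need not be variational (Example 5.3).

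3. **Early stopping (Theorem 4.7).** Let $D$ be as in item 1, with $m=1$, and elliptic in the sense of Definition 4.4. Let $u^\dagger\in BV$ take values in $[0,1]$. Then a variant of (1.3) converges strongly to the set of solutions that minimize $\int\phi(\nabla u)$, under the tangential cone condition. For every bounded linear forward operator it is order optimal on $BV$ balls of such images.

Continuum limits of lattice *energies* are well studied; see [9] for discrete perimeters and [7] for multi-body interactions. Here there is no energy, and convexity is a conclusion. Local filters that preserve order lead to differential equations by [3], but our denoisers need not preserve order. Links between particular networks and diffusion appear in [2], and a resolution limit for convolutional networks is studied in [13]. We know of no earlier result that identifies the function space regularizer of a general non-conservative stencil denoiser.

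Several ideas are borrowed. Inequality (4.1) is the mechanism behind recession functions and recession operators of monotone maps [4, 8]. Proposition 2.4 is a higher order version of the flux representation for conservative cellular automata [14]. The iteration uses the switching idea of Polyak [20].

Section 2 contains the assumptions and the structure of local denoisers. Section 3 presents the iteration and proves finite termination. Section 4 contains the convergence analysis, Section 5 gives examples and limitations, and Section 6 concludes.

## 2. Preliminaries and assumptions

Let $U=L^2(\mathbb T^d)$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $V$ be a real Hilbert space. We write $\|\cdot\|_1$ for the $L^1$ norm, $\mathrm{TV}$ for the total variation, and $\chi_t$ for a standard mollifier of width $t$.

For $n\in\mathbb N$ put $\varepsilon=1/n$. The space $U_n\subset U$ consists of the functions that are constant on each pixel $\varepsilon(x+[0,1)^d)$. We identify them with $n$-periodic arrays $z:\mathbb Z^d\to\mathbb R$, so that $\langle z,z'\rangle=\varepsilon^d\sum_{x\bmod n}z(x)z'(x)$. The orthogonal projection onto $U_n$ is $P_n$, and $S_nf(x)=f(\varepsilon x)$ is the sampling operator.

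We put $\Delta_jz(x)=z(x+e_j)-z(x)$, $\Delta^mz=(\Delta^\beta z)_{|\beta|=m}$ and $\nabla^mf=(\partial^\beta f)_{|\beta|=m}$, with $\Delta=\Delta^1$. Constants $c,C>0$ never depend on $n$, $\sigma$ or $\delta$.

The next assumption is used only for the iteration. Let $v=\mathcal G(u^\dagger)$.

**Assumption 2.1.** Let $\wp>0$, $0\le u_0\le1$, and $\mathcal C=\{u\in U:0\le u\le1,\ \|u-u_0\|\le2\wp\}$.

- (A1) $u^\dagger\in\mathcal C\cap BV$ and $\|u^\dagger-u_0\|\le\wp$.
- (A2) $\mathcal G:\mathcal C\to V$, and there are $\zeta<1$ and linear operators $\mathcal G'(u)$ of norm at most $B$ such that
$$\|\mathcal G(w)-\mathcal G(u)-\mathcal G'(u)(w-u)\|\le\zeta\|\mathcal G(w)-\mathcal G(u)\|\qquad(u,w\in\mathcal C).$$

Condition (A2) is the tangential cone condition [16]. It makes $\mathcal G$ Lipschitz with constant $B/(1-\zeta)$. It also shows that $w\in\mathcal C$ solves $\mathcal G(w)=v$ if and only if $\mathcal G'(u^\dagger)(w-u^\dagger)=0$. Hence the solutions in $\mathcal C$ form a convex set.

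### 2.1 Image denoising

A map on arrays is *local* if its value at $x$ is a fixed function of $(z(x+y))_{y\in W}$, for some finite $W\subset\mathbb Z^d$. A local map commutes with translations and acts on every $U_n$. For a denoiser $D$ we write $A=I-D$.

**Assumption 2.2.**

- (D1) $A(z)(x)=a\big((z(x+y))_{y\in W}\big)$ with $W=\{-\ell,\dots,\ell\}^d$, $a(0)=0$ and $a\not\equiv0$.
- (D2) $|a|\le M$.
- (D3) There is $M'\ge0$ with $\langle A(z)-A(z'),z-z'\rangle\ge-M'$ for all $n$ and all $z,z'\in U_n$.

Given (D1), condition (D2) is the bounded denoiser condition of [10]. We call $D$ *nonexpansive* if it is so on every $U_n$. This is equivalent to
$$\|A(z)-A(z')\|^2\le2\langle A(z)-A(z'),z-z'\rangle,\tag{2.1}$$
so it implies (D3) with $M'=0$. Conditions (D1)–(D3) also allow expansive and discontinuous denoisers.

### 2.2 Properties of the denoiser

**Definition 2.3.** Under (D1), the *order* $m$ of $D$ is the least degree of a polynomial $P$ such that $\sum_xA(z)(x)P(x)\neq0$ for some finitely supported $z$.

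The order exists, because a nonzero finitely supported array cannot annihilate all polynomials.

**Proposition 2.4 (Flux).** *Let (D1) hold and let $0\le m'\le m$. There is a local map $q=(q_\beta)_{|\beta|=m'}$ with $q(0)=0$ such that*
$$A(z)=(\Delta^{m'})^*q(z)\qquad\text{for all arrays }z.$$
*The map $q$ is bounded if $a$ is bounded, and Lipschitz if $a$ is Lipschitz.*

*Proof.* Order $\mathbb Z^d$ lexicographically. Let $z_{\le x}$ and $z_{<x}$ be obtained from $z$ by setting to zero the entries that are not $\le x$, respectively not $<x$. Put
$$g_x(z)=A(z_{\le x})-A(z_{<x}).$$
This array is supported in $x+W$ and depends only on the restriction of $z$ to $x+2W$. It is therefore a difference of method noises of finitely supported arrays, and it annihilates polynomials of degree less than $m'$. For fixed $y$, the sum $\sum_xg_x(z)(y)$ runs over $x\in y+W$ and telescopes to $A(z)(y)$.

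Let $(f_i)$ be a basis of the finite dimensional space of arrays that are supported in $W$ and annihilate these polynomials. Then $g_x(z)=\sum_ic_i(z)(x)f_i(\cdot-x)$, so $A(z)=\sum_if_i*c_i(z)$. The maps $c_i$ are local, vanish at $0$, and inherit boundedness and Lipschitz continuity from $a$.

The Laurent polynomial $\sum_xf_i(x)X^x$ vanishes to order $m'$ at $(1,\dots,1)$, and $\Delta_j^*$ corresponds to multiplication by $X_j-1$. Hence $f_i=\sum_{|\beta|=m'}(\Delta^\beta)^*f_{i\beta}$ with finitely supported $f_{i\beta}$. Take $q_\beta(z)=\sum_if_{i\beta}*c_i(z)$. ∎

We call any local $q$ with $q(0)=0$ and $A=(\Delta^{m'})^*q$ a *flux of order $m'$*. For finitely supported $z$ and any flux of order $m$, summation by parts gives
$$\operatorname{mom}(z):=\Big(\sum_xA(z)(x)\frac{x^\beta}{\beta!}\Big)_{|\beta|=m}=\sum_xq(z)(x).\tag{2.2}$$
This vector does not change when $z$ is translated.

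An *$N$-pattern*, where $N>2\ell$, is an array supported in $\{\ell,\dots,N-\ell-1\}^d$. Its method noise is supported in the block $\{0,\dots,N-1\}^d$. If translates of patterns occupy disjoint blocks, then the method noise of their sum is the sum of their method noises. Define
$$K=\overline{\operatorname{conv}}\,\{N^{-d}\operatorname{mom}(z):\ z\text{ an }N\text{-pattern},\ N>2\ell\},\qquad\phi(\Xi)=\sup_{\kappa\in K}\kappa\cdot\Xi .\tag{2.3}$$

**Proposition 2.5.** *Under (D1) and (D2), the set $K$ is compact, contains $0$, and is not $\{0\}$. If $q$ is a bounded flux of order $m$, then for every array $Z$ and every lattice cube $Q$ of side $L$,*
$$\operatorname{dist}\Big(L^{-d}\sum_{x\in Q}q(Z)(x),\,K\Big)\le C/L.\tag{2.4}$$

*Proof.* By (2.2), an $N$-pattern satisfies $|\operatorname{mom}(z)|\le CN^d$. The zero pattern gives $0\in K$, and $K\ne\{0\}$ by the definition of $m$.

The array $Z1_Q$ is a translate of an $(L+2\ell)$-pattern. Outside a boundary layer of $O(L^{d-1})$ pixels, $q(Z1_Q)$ equals $q(Z)$ in $Q$ and vanishes off $Q$. So $\sum_Qq(Z)=\operatorname{mom}(Z1_Q)+O(L^{d-1})$, and (2.4) follows. ∎

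The limit functional is the anisotropic total variation of order $m$,
$$\mathrm{TV}^m_\phi(u)=\sup\Big\{(-1)^m\int u\sum_{|\beta|=m}\partial^\beta\kappa_\beta:\ \kappa\in C^\infty(\mathbb T^d;K)\Big\}.$$
It is convex and lower semicontinuous on $U$, and it equals $\int\phi(\nabla^mu)$ for smooth $u$. Mollification does not increase it, so $\mathrm{TV}_\phi^m(\chi_t*u)\to\mathrm{TV}^m_\phi(u)$ as $t\to0$.

On $U_n$ we shall use
$$\Theta_n(u)=\frac{\langle u,u-D_\sigma(u)\rangle}{\sigma\varepsilon^m}=\varepsilon^{-m}\langle A(u/\sigma),u\rangle,\qquad J_n(u)=\sup_{Z\in U_n}\varepsilon^{-m}\langle A(Z),u\rangle .$$
The first is the normalized RED functional. The second is convex and nonnegative, and $\Theta_n\le J_n$.

## 3. Denoiser driven iterative regularization

### 3.1 The method

We keep the form (1.3) and the adaptive step size of [5], with three changes. The denoiser is rescaled instead of averaged. The iterates are projected onto $\mathcal C_n=\mathcal C\cap U_n$ by the metric projection $\Pi_n$. The stopping rule tests the RED functional as well as the data residual.

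Fix $\gamma_0,\gamma_1>0$ and $\tau>1$ that satisfy the structural condition of [5],
$$\gamma_0+\zeta+\frac{1+\zeta}{\tau}<1.\tag{3.1}$$

**Algorithm 3.1.** Given $v^\delta$, $\delta$, $n$ and $\sigma$, put $u_0^\delta=\Pi_nu_0$. For $k=0,1,\dots$, write $u=u_k^\delta$ and $r_k=\mathcal G(u)-v^\delta$, and proceed as follows.

1. If $\|r_k\|>\tau\delta$, put $\mu_k=\min\{\gamma_0\|r_k\|^2/\|\mathcal G'(u)^*r_k\|^2,\gamma_1\}$. Otherwise put $\mu_k=0$.
2. If $\langle u,u-D_\sigma(u)\rangle>\sigma^4k$, put $\lambda_k=1$. Otherwise put $\lambda_k=0$.
3. If $\mu_k=\lambda_k=0$, stop and return $u_*^\delta=u$.
4. Otherwise put $u^\delta_{k+1}=\Pi_n\big(u-\mu_k\mathcal G'(u)^*r_k-\lambda_k(u-D_\sigma(u))\big)$.

The output satisfies $\|\mathcal G(u_*^\delta)-v^\delta\|\le\tau\delta$. The algorithm uses neither $m$, nor $\phi$, nor derivatives of $D$.

### 3.2 Monotonicity and finite termination

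By (3.1) we can fix $\vartheta>0$ such that $c_0:=1-\gamma_0-\zeta-(1+\zeta)(1+\vartheta)/\tau>0$.

**Lemma 3.2.** *Let (A2), (D1) and (D2) hold, and let $0<\sigma\le\delta\le1$. Suppose that $w\in\mathcal C_n$ satisfies $\|\mathcal G(w)-v\|\le\vartheta\delta$. Then Algorithm 3.1 stops, and*
$$\Theta_n(u_*^\delta)\le J_n(w)+C\sigma/\varepsilon^m ,$$
*with $C$ independent of $w$.*

*Proof.* Write $u=u_k^\delta$. Since $\Pi_n$ is nonexpansive and fixes $w$,
$$\|u_{k+1}^\delta-w\|^2-\|u-w\|^2\le2(\Gamma_{\mathcal G}+\Gamma_D),$$
where
$$\Gamma_{\mathcal G}=\mu_k^2\|\mathcal G'(u)^*r_k\|^2-\mu_k\langle r_k,\mathcal G'(u)(u-w)\rangle,$$
$$\Gamma_D=\lambda_k\big(\|u-D_\sigma(u)\|^2-\langle u-D_\sigma(u),u-w\rangle\big).$$

Suppose that $\mu_k\ne0$. Then $\mu_k\ge\gamma:=\min\{\gamma_0/B^2,\gamma_1\}$ and $\|\mathcal G(w)-v^\delta\|\le(1+\vartheta)\|r_k\|/\tau$. Condition (A2) gives
$$\langle r_k,\mathcal G'(u)(u-w)\rangle\ge\big(1-\zeta-(1+\zeta)(1+\vartheta)/\tau\big)\|r_k\|^2.$$
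Hence $\Gamma_{\mathcal G}\le-c_0\mu_k\|r_k\|^2\le-c_0\gamma\tau^2\sigma^2$.

Suppose that $\lambda_k=1$. Then $\Gamma_D\le M^2\sigma^2-\sigma^4k+\sigma\varepsilon^mJ_n(w)$. This is at most $-\sigma^2$ for
$$k\ge k_0:=\big\lceil\sigma^{-4}\big(\sigma\varepsilon^mJ_n(w)+(M^2+1)\sigma^2\big)\big\rceil .$$

So from $k_0$ on, every step decreases $\|u_k^\delta-w\|^2$ by at least $c\sigma^2$. As $\mathcal C$ has diameter at most $1$, the algorithm stops at an index $k_*\le k_0+1/(c\sigma^2)$. At that index,
$$\sigma\varepsilon^m\Theta_n(u_*^\delta)\le\sigma^4k_*\le\sigma\varepsilon^mJ_n(w)+C\sigma^2.\qquad∎$$

## 4. Convergence analysis

In this section $n$ runs through any sequence tending to infinity, and $\sigma=\sigma_n$.

Let $F_n:U_n\to U_n$, and let $\mathcal F$ be a possibly multivalued operator on $U$. We write $F_n\rightsquigarrow\mathcal F$ if, along every subsequence, the conditions
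$$u_n\rightharpoonup u,\qquad F_n(u_n)\rightharpoonup\xi,\qquad\limsup\,\langle F_n(u_n),u_n\rangle\le\langle\xi,u\rangle$$
imply $\xi\in\mathcal F(u)$. This is the usual property needed to pass to the limit in monotone equations.

For a fixed mollifier $\chi$ and $u\in U_n$, put $\Sigma_nu=S_n(\chi*u)$. Then $\Sigma_n$ is a convex combination of grid translations. If $u_n\rightharpoonup u$, then $\chi*u_n\to\chi*u$ in every $C^j$, and in particular $\Sigma_nu_n\to\chi*u$ in $U$.

### 4.1 Convergence to total variation

**Theorem 4.1.** *Let $D$ satisfy (D1)–(D3) and have order $m$. Let $\sigma_n/\varepsilon^m\to0$.*

*(i) If $u_n\in U_n$ and $u_n\rightharpoonup u$, then $\liminf\Theta_n(u_n)\ge\mathrm{TV}_\phi^m(u)$.*

*(ii) Every $w\in U$ is the strong limit of some $w_n\in U_n$ with $\limsup J_n(w_n)\le\mathrm{TV}^m_\phi(w)$.*

*(iii) $(\sigma_n\varepsilon^m)^{-1}(I-D_{\sigma_n})\rightsquigarrow\partial\mathrm{TV}_\phi^m$.*

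Since $\Theta_n\le J_n$, parts (i) and (ii) say that $\Theta_n$ $\Gamma$-converges to $\mathrm{TV}^m_\phi$ in both the weak and the strong topology.

*Proof.* (i) Apply (D3) to $u/\sigma$ and to any $Z\in U_n$, and multiply by $\sigma\varepsilon^{-m}$. With (D2) this gives
$$\Theta_n(u)\ge\varepsilon^{-m}\langle A(Z),u\rangle-\frac{\sigma}{\varepsilon^m}\big(2M\|Z\|_\infty+M'\big).\tag{4.1}$$
The same holds for every translate of $Z$. By averaging, we may replace $u$ by $\Sigma_nu$ in the inner product on the right.

Put $f_n=\chi*u_n$ and $f=\chi*u$, and fix $\eta>0$. By (2.3) and compactness, finitely many patterns $z_i$, of sizes $N_i$, satisfy
$$\max_iN_i^{-d}\operatorname{mom}(z_i)\cdot\Xi\ge\phi(\Xi)-\eta\qquad\text{for all }\Xi\text{ in the range of }\nabla^mf .$$
Repeating an $N_i$-pattern $l^d$ times gives an $lN_i$-pattern with the same normalized moment. So we may assume that all $N_i$ equal one number $N$.

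The torus contains $\lfloor n/N\rfloor^d$ disjoint blocks $x+\{0,\dots,N-1\}^d$ with $x\in N\mathbb Z^d$. In the block at $x$, place the pattern $z_i$ that attains the above maximum for $\Xi=\nabla^mf(\varepsilon x)$. Call the resulting array $Z_n$. It is bounded independently of $n$.

Since $A(z_i)$ annihilates polynomials of degree less than $m$, Taylor's formula shows that this block contributes
$$\varepsilon^{d-m}\sum_yA(z_i)(y)f_n(\varepsilon x+\varepsilon y)=\varepsilon^d\big(\operatorname{mom}(z_i)\cdot\nabla^mf_n(\varepsilon x)+O(\varepsilon)\big)$$
to $\varepsilon^{-m}\langle A(Z_n),\Sigma_nu_n\rangle$. The contribution is at least $(N\varepsilon)^d\big(\phi(\nabla^mf(\varepsilon x))-\eta-o(1)\big)$, uniformly over the blocks. Summing over the blocks gives a Riemann sum, and (4.1) yields
$$\liminf\Theta_n(u_n)\ge\int\phi(\nabla^m(\chi*u))-\eta .$$
Now let $\eta$ and the width of $\chi$ tend to zero.

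(ii) Let $E_Lz(x)=L^{-d}\sum_{y\in\{0,\dots,L-1\}^d}z(x+y)$, and let $q$ be a bounded flux of order $m$. For $Z,g\in U_n$,
$$\langle A(Z),E_Lg\rangle=\langle E_L^*q(Z),\Delta^mg\rangle .$$
By (2.4), every value of $E_L^*q(Z)$ lies within $C/L$ of $K$. Hence
$$J_n(E_Lg)\le\int\phi(\varepsilon^{-m}\Delta^mg)+\frac CL\|\varepsilon^{-m}\Delta^mg\|_1 .$$

Take $g=P_nf$ with $f$ smooth. The projection $P_n$ commutes with grid translations, so
$$\|\varepsilon^{-m}\Delta^mP_nf-P_n\nabla^mf\|_1\le C\varepsilon\|\nabla^{m+1}f\|_1.$$
Since $\phi$ is Lipschitz and convex, Jensen's inequality gives
$$J_n(E_LP_nf)\le\int\phi(\nabla^mf)+C\big(L^{-1}\|\nabla^mf\|_1+\varepsilon\|\nabla^{m+1}f\|_1\big).\tag{4.2}$$
Choose $L=\lceil\sqrt n\,\rceil$ and $f=\chi_{t_n}*w$, where $t_n\to0$ so slowly that the last term vanishes in the limit. Then $w_n=E_LP_nf$ has the required properties.

(iii) Let $F_n$ be the operator in (iii), and let $u_n,u,\xi$ be as in the definition of $\rightsquigarrow$. By (i),
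$$\mathrm{TV}_\phi^m(u)\le\liminf\langle F_n(u_n),u_n\rangle\le\langle\xi,u\rangle.$$
For $w$ and $w_n$ as in (ii), we have $\langle F_n(u_n),w_n\rangle\le J_n(w_n)$. Hence $\langle\xi,w\rangle\le\mathrm{TV}^m_\phi(w)$. Together, the two inequalities give $\xi\in\partial\mathrm{TV}_\phi^m(u)$. ∎

### 4.2 Convergence to diffusion

For a monotone Lipschitz map $b:\mathbb R^d\to\mathbb R^d$, let $\mathcal L_b$ be the closure in $U\times U$ of the operator $w\mapsto-\operatorname{div}b(\nabla w)$ with domain $H^2$.

**Theorem 4.2.** *Let $D$ satisfy (D1), be nonexpansive and fix all constant arrays. Assume also that (D2) holds or that $D$ commutes with the reflection $\check z(x)=z(-x)$. Then $m\ge1$, and there is a monotone Lipschitz map $p:\mathbb R^d\to\mathbb R^d$, with $p(0)=0$, that has the following properties. Put $s_n=\sigma_n/\varepsilon$ and $F_n=\varepsilon^{-2}(I-D_{\sigma_n})$.*

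*(i) If $s_np(\cdot/s_n)\to b$ pointwise, then $\mathcal L_b$ is maximal monotone and $F_n\rightsquigarrow\mathcal L_b$. Such a limit $b$ always exists along a subsequence. If $s_n\to s\in(0,\infty)$, then $b=s\,p(\cdot/s)$.*

*(ii) If $s_n\to\infty$ and $a$ is $C^1$ near $0$, then $F_n\rightsquigarrow-\operatorname{div}(\mathsf S\nabla\,\cdot)$. Here $\mathsf S=-\frac12\sum_{y\in W}\partial_ya(0)\,yy^\top$ is symmetric and positive semidefinite.*

*(iii) If (D2) holds and $m=1$, then $K=\overline{\operatorname{conv}}\,p(\mathbb R^d)$.*

*Proof.* **Step 1: a flux that ignores constants.** By (2.1), $a$ is Lipschitz. Taking for $z'$ a constant $t$ in (2.1) gives $\langle A(z),z-t\rangle\ge0$ for all $t\in\mathbb R$. Hence $\langle A(z),1\rangle=0$. Taking $z'=z+t$ then gives $A(z+t)=A(z)$. By locality, $m\ge1$ and the last identity holds for all arrays.

Let $q$ be a Lipschitz flux of order one. We may assume that $q$ is bounded on constant arrays. Under (D2) this follows from Proposition 2.4. In the symmetric case, $q_j'(z)(x)=-q_j(\check z)(-x-e_j)$ is also a flux, and $(q+q')/2$ vanishes on constant arrays.

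The maps
$$q_T(z)=\frac1{2T}\int_{-T}^T\big(q(z+t)-q(t)\big)\,dt$$
are fluxes with a common window and a common Lipschitz constant. Since $t\mapsto q(z+t)(x)$ is bounded, $q_T(z+t')(x)-q_T(z)(x)=O(1/T)$ for fixed $z,t',x$. By the Arzelà–Ascoli theorem, a subsequence converges to a Lipschitz flux $\tilde q$ with $\tilde q(z+t)=\tilde q(z)$. It is bounded if (D2) holds.

On the ramp $z(x)=\xi\cdot x$, the flux $\tilde q(z)$ is constant. Let $p(\xi)$ be its value. In particular, $A$ vanishes on ramps.

**Step 2: consistency.** For smooth $w$, Step 1 and Taylor's formula give
$$\tilde q(S_nw/\sigma_n)(x)=p\big(\nabla w(\varepsilon x)/s_n\big)+O(\varepsilon/s_n).\tag{4.3}$$
The maps $p_n=s_np(\cdot/s_n)$ vanish at $0$ and have a common Lipschitz constant. So they have convergent subsequences, and pointwise convergence is locally uniform. By (4.3),
$$F_n(S_nw)=\varepsilon^{-1}\Delta^*\big(p_n(S_n\nabla w)+O(\varepsilon)\big).$$
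This sequence is bounded in $L^\infty$. If $p_n\to b$, summation by parts against smooth functions shows that
$$F_n(S_nw)\rightharpoonup\mathcal Lw:=-\operatorname{div}b(\nabla w).\tag{4.4}$$

**Step 3: $p$ is monotone.** The $F_n$ are monotone, so (4.4) with $s_n=1$ shows that $-\operatorname{div}p(\nabla\cdot)$ is monotone on smooth functions. Let $p$ be differentiable at $\xi$, and let $\nabla w=\xi$ on a small ball. Compare $w$ with $w+t\psi$, where $\psi$ is supported in the ball, and let $t\to0$. This gives $\int p'(\xi)\nabla\psi\cdot\nabla\psi\ge0$. Functions $\psi$ that oscillate rapidly in a direction $\nu$ give $p'(\xi)\nu\cdot\nu\ge0$. This holds for almost every $\xi$, so $p$ is monotone, and so is $b$.

**Step 4: $\mathcal L_b$ is maximal monotone.** Let $f$ be smooth and $\nu>0$. By strong monotonicity, the equation
$$w-\operatorname{div}b(\nabla w)-\nu\operatorname{div}\nabla w=f$$
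has a solution $w_\nu\in H^1$. Comparing it with its translates gives
$$\nu\|\nabla w_\nu(\cdot+y)-\nabla w_\nu\|^2\le\tfrac14\|f(\cdot+y)-f\|^2.$$
So $w_\nu\in H^2$ and $\nu\|\nabla^2w_\nu\|=O(\sqrt\nu)$. Therefore $I+\mathcal L$ maps $H^2$ onto a dense set. Its inverse is nonexpansive, so $I+\mathcal L_b$ is onto. By Minty's theorem [6], $\mathcal L_b$ is maximal monotone.

**Step 5: passage to the limit.** Let $u_n,u,\xi$ be as in the definition of $\rightsquigarrow$, and put $w_n=S_nw$ for a smooth $w$. Apply the monotonicity of $F_n$ to $u_n$ and each translate of $w_n$, and average:
$$\langle F_n(u_n),u_n-\Sigma_nw_n\rangle\ge\langle\Sigma_nF_n(w_n),u_n\rangle-\langle F_n(w_n),w_n\rangle .$$
By (4.4), $\Sigma_nF_n(w_n)\to\chi*\mathcal Lw$ strongly. Let $n\to\infty$, and then let the width of $\chi$ tend to zero. We obtain
$$\langle\xi-\mathcal Lw,u-w\rangle\ge0.$$
This extends to $w\in H^2$, because $\mathcal L$ maps convergent sequences in $H^2$ to weakly convergent sequences in $U$. Maximality gives $\xi\in\mathcal L_b(u)$, which proves (i).

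**Step 6: proof of (ii).** After a constant is subtracted, the window of $S_nw/\sigma_n$ at $x$ is
$$\frac{\nabla w\cdot y}{s_n}+\frac{\varepsilon^2}{2\sigma_n}\big(y\cdot\nabla^2w\,y+O(\varepsilon)\big),\qquad y\in W,$$
with the derivatives taken at $\varepsilon x$. It tends to zero uniformly, and $a$ vanishes on its first term. By the mean value theorem, $F_n(S_nw)\to-\operatorname{div}(\mathsf S\nabla w)$ uniformly. So for every subsequential limit $b$ we have $\mathcal L_b=-\operatorname{div}(\mathsf S\nabla\,\cdot)$, and (i) applies. Monotonicity gives $\mathsf S\succeq0$.

**Step 7: proof of (iii).** Apply (2.4) to $\tilde q$ and to ramps. This gives $p(\mathbb R^d)\subset K$, so the support function $\phi_p$ of $p(\mathbb R^d)$ satisfies $\phi_p\le\phi$. Now take $\sigma_n=\varepsilon^{3/2}$. For smooth $w$, (4.3) gives
$$\Theta_n(S_nw)=\langle\tilde q(S_nw/\sigma_n),\varepsilon^{-1}\Delta S_nw\rangle\le\int\phi_p(\nabla w)+o(1).$$
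By Theorem 4.1(i), $\int\phi(\nabla w)\le\int\phi_p(\nabla w)$. Both integrands are continuous, so they agree everywhere. As $w$ is arbitrary, $\phi=\phi_p$. ∎

Both theorems apply to the standard RED and PnP equations.

**Corollary 4.3.** *Let $(I-D_{\sigma_n})/c_n\rightsquigarrow\mathcal F$ as in Theorem 4.1 (with $c_n=\sigma_n\varepsilon^m$) or Theorem 4.2 (with $c_n=\varepsilon^2$). Let $G:U\to V$ be bounded and linear, and let $v\in V$ and $\alpha>0$. Suppose that $u_n\in U_n$ solve the RED equation*
$$P_nG^*(Gu_n-v)+\frac{\alpha}{c_n}\big(u_n-D_{\sigma_n}(u_n)\big)=0,$$
*or that they solve the PnP equation*
$$u_n=D_{\sigma_n}\Big(u_n-\frac{c_n}{\alpha}P_nG^*(Gu_n-v)\Big).$$
*Then every weak limit point $u$ satisfies $0\in G^*(Gu-v)+\alpha\mathcal F(u)$. In the setting of Theorem 4.1, $u$ minimizes $\frac12\|Gu-v\|^2+\alpha\mathrm{TV}^m_\phi(u)$.*

*Proof.* Let $u_n\rightharpoonup u$ along a subsequence, and put $\xi_n=-\alpha^{-1}P_nG^*(Gu_n-v)$. Then $\xi_n\rightharpoonup\xi=-\alpha^{-1}G^*(Gu-v)$. Weak lower semicontinuity of $\|G\cdot\|^2$ gives $\limsup\langle\xi_n,u_n\rangle\le\langle\xi,u\rangle$.

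Let $F_n=(I-D_{\sigma_n})/c_n$. The RED equation says that $F_n(u_n)=\xi_n$. The PnP equation says that $F_n(u_n+c_n\xi_n)=\xi_n$, and $c_n\xi_n\to0$. In both cases $\xi\in\mathcal F(u)$. ∎

### 4.3 Stability

Strong convergence needs a denoiser that overlooks no direction and no frequency. Write $\hat g(\theta)=\sum_xg(x)e^{i\theta\cdot x}$.

**Definition 4.4.** A denoiser of order one is *elliptic* if the following two conditions hold.

- (E1) The set $K$ spans $\mathbb R^d$.
- (E2) For each $\theta\notin2\pi\mathbb Z^d$ there is a pattern $z$ with $\widehat{A(z)}(\theta)\ne0$.

Condition (E1) is automatic if $D$ commutes with the symmetries of the cube, because these act irreducibly on $\mathbb R^d$.

**Lemma 4.5.** *Let $D$ satisfy (D1)–(D3) and be elliptic of order one. For all large $n$, all $\sigma>0$ and all $u\in U_n$,*
$$c\,\mathrm{TV}(u)-C\sigma/\varepsilon\le\Theta_n(u)\le J_n(u)\le C\,\mathrm{TV}(u).\tag{4.5}$$
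*Moreover, $c\,\mathrm{TV}\le\mathrm{TV}_\phi^1\le C\,\mathrm{TV}$ on $U$.*

*Proof.* On $U_n$ we have $\mathrm{TV}(u)=\varepsilon^{-1}\sum_j\|\Delta_ju\|_1$. The upper bound in (4.5) follows because the flux $q$ is bounded.

By (E1) there are patterns $z_1,\dots,z_d$ with linearly independent moments. We have
$$\widehat{A(z_i)}(\theta)=\sum_j(e^{i\theta_j}-1)\,\widehat{q_j(z_i)}(\theta).$$
By (2.2), the matrix $\big(\widehat{q_j(z_i)}(\theta)\big)$ is invertible at $\theta=0$. So near $0$, each function $e^{i\theta_j}-1$ is a combination of the $\widehat{A(z_i)}$ with smooth coefficients. By (E2), the same holds near every other frequency with one further pattern.

A partition of unity now gives finitely many patterns $z_i$, which we regard as having a common size $N$, and smooth periodic functions $b_{ji}$ with
$$e^{i\theta_j}-1=\sum_ib_{ji}(\theta)\widehat{A(z_i)}(\theta).$$
Put $T_iu(x)=\sum_yA(z_i)(y)u(x+y)$. The $b_{ji}$ have summable Fourier coefficients, so
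$$\|\Delta_ju\|_1\le C\sum_i\|T_iu\|_1 .\tag{4.6}$$

Fix $i$ and $n\ge N$. Let $\Lambda$ be the set of corners of $\lfloor n/N\rfloor^d$ disjoint blocks in the torus. For a shift $y$, let $Z$ consist of copies of $z_i$ at those $x\in y+\Lambda$ where $T_iu(x)>0$. Then
$$\langle A(Z),u\rangle=\varepsilon^d\sum_{x\in y+\Lambda}(T_iu)_+(x).$$
Insert this in (4.1) and average over $y$ modulo $n$. We obtain
$$\Theta_n(u)\ge(2N)^{-d}\varepsilon^{-1}\|(T_iu)_+\|_1-C\sigma/\varepsilon .$$
Since $m=1$, the array $T_iu$ has mean zero, so $\|(T_iu)_+\|_1=\frac12\|T_iu\|_1$. With (4.6), this proves (4.5).

Letting $\sigma\to0$ gives $c\,\mathrm{TV}\le J_n$ on $U_n$. Theorem 4.1(ii) and lower semicontinuity then give $c\,\mathrm{TV}\le\mathrm{TV}^1_\phi$. The opposite bound holds because $K$ is bounded. ∎

**Remark 4.6.** In the setting of Lemma 4.5, let $D$ be continuous, $\sigma_n/\varepsilon\to0$, $d\le2$ and $G1\ne0$. Then the solutions in Corollary 4.3 exist for large $n$ and are bounded in $U$.

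Indeed, the Poincaré–Sobolev inequality gives $\|u\|\le C(\mathrm{TV}(u)+\|Gu\|)$. By (4.5), the inner product of the left side of the RED equation with $u$ is at least $c\|u\|-C$. This gives the bound, and Brouwer's theorem gives existence. The PnP equation, written in terms of the input of the denoiser, differs from the RED equation by a term of norm $O(\sigma_n)$. So the same argument applies.

### 4.4 Convergence for noisy data

Let $\mathcal M_R=\{u:0\le u\le1,\ \mathrm{TV}(u)\le R\}$. Let $\mathcal S$ be the set of minimizers of $\mathrm{TV}_\phi^1$ among the solutions of $\mathcal G(u)=v$ in $\mathcal C$.

**Theorem 4.7.** *Let Assumption 2.1 and (3.1) hold. Let $D$ satisfy (D1)–(D3) and be elliptic of order one. There are $c,C>0$, depending only on $D$, $B$, $\zeta$, $\wp$, $\tau$, $\gamma_0$ and $\gamma_1$, with the following properties.*

*(i) Let $R\ge1$, $u^\dagger\in\mathcal M_R$, $\delta\le1$ and $\sigma\le\varepsilon\le c\delta^2/R$. Then Algorithm 3.1 stops, and $u_*^\delta\in\mathcal M_{CR}$.*

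*(ii) If $\delta\to0$, $\varepsilon/\delta^2\to0$ and $\sigma/\varepsilon\to0$, then $\mathcal S\ne\emptyset$ and $\operatorname{dist}(u_*^\delta,\mathcal S)\to0$ in $U$. In particular, $u_*^\delta\to u^\dagger$ if $\mathcal G$ is injective on $\mathcal C$.*

*(iii) Let $\mathcal G$ be bounded and linear, and let $\wp\ge1$. Under the conditions of (i), the worst case error of Algorithm 3.1 over $u^\dagger\in\mathcal M_R$ and $\|\eta\|\le\delta$ is at most $C$ times that of any reconstruction method.*

*(iv) Suppose that $\|u-w\|_{H^{-s}}\le C_0\|\mathcal G(u)-\mathcal G(w)\|$ on $\mathcal C$ for some $s>0$. Under the conditions of (i),*
$$\|u_*^\delta-u^\dagger\|\le C'R^{s/(1+2s)}\delta^{1/(1+2s)},$$
*where $C'$ depends also on $s$ and $C_0$.*

The choice $n=\lceil\delta^{-3}\rceil$, $\sigma=\varepsilon^2$ satisfies the conditions of (ii). For each fixed $R$, it also satisfies those of (i) once $\delta$ is small.

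*Proof.* (i) Take $w=P_nu^\dagger$. Then $0\le w\le1$, $\mathrm{TV}(w)\le CR$, and
$$\|w-u^\dagger\|^2\le\|w-u^\dagger\|_1\le C\varepsilon R.$$
If $c$ is small enough, then $w\in\mathcal C_n$, $\|\mathcal G(w)-v\|\le\vartheta\delta$ and $\sigma\le\delta$, and $n$ is large enough for Lemma 4.5. Lemma 3.2 and (4.5) give $\mathrm{TV}(u_*^\delta)\le C(R+1)$.

(ii) By (i), the outputs are bounded in $BV\cap L^\infty$, so they are relatively compact in $U$. Let $u$ be a limit along a sequence $\delta\to0$. Then $u\in\mathcal C$, and $\mathcal G(u)=v$ by continuity.

Let $w\in\mathcal C\cap BV$ be a solution with $\|w-u_0\|<2\wp$. Choose integers $L\to\infty$ with $L\varepsilon/\delta^2\to0$, and put
$$f=\chi_{L\varepsilon}*w,\qquad w_n=E_LP_nf.$$
Then $0\le w_n\le1$ and
$$\|w_n-w\|^2\le\|w_n-w\|_1\le CL\varepsilon\,\mathrm{TV}(w)=o(\delta^2).$$
So Lemma 3.2 applies to $w_n$ for small $\delta$. Also $\|\nabla f\|_1\le\mathrm{TV}(w)$ and $\|\nabla^2f\|_1\le C\,\mathrm{TV}(w)/(L\varepsilon)$. Hence (4.2) gives
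$$J_n(w_n)\le\mathrm{TV}^1_\phi(w)+C\,\mathrm{TV}(w)/L.$$
By Theorem 4.1(i) and Lemma 3.2,
$$\mathrm{TV}^1_\phi(u)\le\liminf\Theta_n(u_*^\delta)\le\mathrm{TV}^1_\phi(w).$$

Now let $w\in\mathcal C$ be any solution with $\mathrm{TV}^1_\phi(w)<\infty$. By Lemma 4.5, $w\in BV$. For $0<t<1$, the point $(1-t)w+tu^\dagger$ is a solution at distance less than $2\wp$ from $u_0$. Apply the last inequality to it, use convexity, and let $t\to0$. This shows that $u\in\mathcal S$. Every limit point lies in $\mathcal S$, so (ii) follows from compactness.

(iii) Define
$$\omega(\delta,R)=\sup\{\|u-w\|:u,w\in\mathcal M_R,\ \|\mathcal Gu-\mathcal Gw\|\le\delta\}.$$
For such a pair, the data $\mathcal Gu$ are admissible for both $u$ and $w$. So every method has worst case error at least $\omega(\delta,R)/2$.

By (i) and the stopping rule, the error of Algorithm 3.1 is at most $\omega(\lambda\delta,\lambda R)$, where $\lambda=\max\{\tau+1,C\}$. Dividing $u$ and $w$ by $\lambda$ shows that $\omega(\lambda\delta,\lambda R)\le\lambda\,\omega(\delta,R)$.

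(iv) Put $e=u_*^\delta-u^\dagger$. By (i), $|e|\le1$ and $\mathrm{TV}(e)\le CR$. For $0<t\le1$,
$$\|e-\chi_t*e\|^2\le2\|e-\chi_t*e\|_1\le CtR,\qquad\|\chi_t*e\|\le C't^{-s}\delta .$$
Take $t=(\delta^2/R)^{1/(1+2s)}$. ∎

## 5. Examples and discussion

**Example 5.1 (Every total variation occurs).** Let $m\ge0$. Let $K_0\ne\{0\}$ be a compact convex set of vectors $(\kappa_\beta)_{|\beta|=m}$ that contains $0$, and let $\pi$ be the projection onto $K_0$. For small $t>0$, the denoiser
$$D(z)=z-(\Delta^m)^*\pi(t\Delta^mz)$$
is nonexpansive and satisfies (D1) and (D2) with $\ell=m$. The flux of an $N$-pattern takes values in $K_0$ and is supported in its block, so $K\subset K_0$. Truncations of polynomials with $\Delta^mz=\kappa/t$ show that every $\kappa\in K_0$ lies in $K$. So $D$ has order $m$, and $K=K_0$.

**Example 5.2 (Expansive denoisers).** Let $A(z)=\sum_ik_i^*\psi_i(k_iz)\not\equiv0$, where the $k_i$ are finitely many finite convolutions and $\psi_i(0)=0$. This is the form of one reaction diffusion step [11]. Suppose that each $\psi_i$ is bounded, equals its supremum on $[T,\infty)$, and equals its infimum on $(-\infty,-T]$. Then
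$$(\psi_i(s)-\psi_i(t))(s-t)\ge-2T(\sup\psi_i-\inf\psi_i),$$
so (D1)–(D3) hold. On $(-T,T)$ the functions $\psi_i$ may be nonmonotone or discontinuous.

**Example 5.3 (Asymmetry survives at the critical scale).** Let $d=2$, and let $\mathsf J$ be the rotation by a right angle. Put
$$p_0(\xi)=\begin{cases}\frac12(I-\mathsf J)\xi,&|\xi|\le\sqrt2,\\[2pt] |\xi|^{-2}\big(\sqrt{|\xi|^2-1}\,I-\mathsf J\big)\xi,&|\xi|>\sqrt2.\end{cases}$$
This is the resolvent of the sum of $\mathsf J$ and the normal cone of the unit disc. It is therefore firmly nonexpansive, and its range is the closed unit disc.

Since $\|\Delta\|^2\le8$, the denoiser $D(z)=z-\frac14\Delta^*p_0(\Delta z)$ is nonexpansive. Its Jacobian is not symmetric. We may take $p=p_0/4$, so $K$ is the disc of radius $1/4$. A small impulse verifies (E2), so $D$ is elliptic. The three limits are as follows.

| Regime | Limit operator | Variational? |
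|---|---|---|
| $\sigma/\varepsilon\to0$ | $\frac14\partial\mathrm{TV}$ | yes |
| $\sigma/\varepsilon\to1$ | $-\operatorname{div}p(\nabla u)$ | no |
| $\sigma/\varepsilon\to\infty$ | $-\frac18\operatorname{div}\nabla u$ | yes |

To check the middle row, linearize at a smooth $w$ for which $\{|\nabla w|=\sqrt2\}$ is a null set. The antisymmetric part of the linearization is a nonzero multiple of
$$\int(\operatorname{curl}p)(\nabla w)\det(\nabla\psi_1,\nabla\psi_2).$$
It vanishes for all $\psi_1,\psi_2$ only if $(\operatorname{curl}p)(\nabla w)$ is constant. But $\operatorname{curl}p_0$ equals $-1$ for $|\xi|<\sqrt2$ and $0$ for $|\xi|>\sqrt2$, and $\nabla w$ can visit both regions.

**Remark 5.4 (The assumptions cannot be dropped).** Without (D2), the denoiser may be linear. Then $\Theta_n$ is quadratic, and its limit is not a nonzero total variation.

Without (D3), take $A(z)=\sum_j\Delta_j^*\psi(\Delta_jz)$, where $\psi\not\equiv0$ is continuous and compactly supported and $\psi(0)=0$. Let $f$ be smooth and $n$ even. Add to $S_nf$ a checkerboard of amplitude $C(\varepsilon+\sigma)$, with $C$ large. The result is a fixed point of $D_\sigma$ and tends to $f$. So Theorem 4.1(i) fails, and this denoiser penalizes no smooth image in the limit.

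**Remark 5.5 (Scope).** The theorems do not cover the median filter, or reaction diffusion denoisers whose influence functions decay at infinity. The fixed denoiser of [5] corresponds to $\sigma=1$. For denoisers as in Theorem 4.2(ii), this choice leads to quadratic regularization, provided the weight grows like $\varepsilon^{-2}$.

Some growth of the weight, or of the number of steps, is unavoidable. For any local Lipschitz denoiser that fixes constants, including the median,
$$\|u_n-D(u_n)\|\le C\sum_{y\in W}\|u_n(\cdot+\varepsilon y)-u_n\|\to0$$
whenever $u_n$ converges in $U$.

Finally, the bound on $k_*$ in Lemma 3.2 is polynomial in $1/\sigma$ and large. We make no claim about the efficiency of Algorithm 3.1, and we report no numerical experiments.

## 6. Conclusion

A local nonexpansive denoiser with bounded method noise keeps very little of its structure under grid refinement. For $\sigma\ll\varepsilon^m$ only its order $m$ and one convex set $K$ remain. RED then minimizes the corresponding total variation, whether or not the Jacobian is symmetric. For elliptic denoisers of order one, this yields an early stopped regularization method for $BV$ images that needs no contractivity and no fixed point assumption on the solution. The same results show that, in these limits, such a denoiser cannot supply a richer prior than a total variation or a local diffusion.

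Two questions remain open. One is the continuum limit of denoisers that violate (D3), such as the median filter. The other is how fast the receptive field must grow under refinement for a different prior to survive.
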